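\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\rate}{\operatorname{Rate}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\br}{\bar\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{DP-Shrink}

\title{Private and Federated Online Convex Optimization:\\
Optimal Regret from Gradient Feedback in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
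This paper determines the minimax regret of differentially private online convex optimization with gradient feedback, against an oblivious adversary. For every dimension $d$, horizon $T$ and privacy level $\rho$, it equals
\[
\min\Big\{T,\ \sqrt T+\min\big\{d^{1/4}\sqrt{T/\rho},\ d/\rho\big\}\Big\}
\]
up to logarithmic factors. Thus DP-FTRL is optimal until $T\approx d^{3/2}/\rho$, and from then on the price of privacy stops growing. We attain the second regime with a polynomial-time algorithm that evaluates one subgradient per loss and needs no smoothness. In federated systems with $M$ machines the same formula is tight, with $\rho$ replaced by $\rho\sqrt M$ for an untrusted server and by $\rho M$ for a trusted one.
\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server repeatedly sends a model to $M$ machines, and the machines respond with gradients computed on fresh data. Since the participants see all of these models, Differential Privacy (DP) has to cover the whole sequence.

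Reshef and Levy~\cite{RL24} studied this protocol for smooth convex losses and i.i.d.\ data. With one pass over $T$ samples per machine, they obtain excess risk $O(1/\sqrt{MT}+\sqrt d/(\br T))$. Here $\rho$ is the privacy parameter, $\br=\rho\sqrt M$ for an untrusted server, and $\br=\rho M$ for a trusted one. These rates are optimal~\cite{LR23}.

Data that arrive over time are rarely i.i.d. The framework for arbitrary sequences is Online Convex Optimization (OCO), where performance is measured by regret. Its standard private method is DP-FTRL~\cite{ST13,KMS21}, with regret $\tilde O(\sqrt T+d^{1/4}\sqrt{T/\br})$. Here privacy multiplies the non-private regret, however long the learner runs. In the offline problem it only adds $\sqrt d/\br$ to the total loss~\cite{BFTT19}.

We find the true price of privacy for gradient methods. Define
\begin{equation}\label{eq:rate}
\rate(\br):=\min\Big\{T,\ \sqrt T+\min\big\{d^{1/4}\sqrt{T/\br},\ d/\br\big\}\Big\}.
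\end{equation}
Our results, all up to logarithmic factors, are as follows.
\begin{itemize}
\item\textbf{An additive price of privacy.} Our algorithm, \alg, has regret $\sqrt T+d/\br$ for all convex Lipschitz losses. It runs in polynomial time and uses one subgradient per loss.
\item\textbf{Untrusted Server.} The minimax regret of first-order protocols is $\rate(\rho\sqrt M)$, for all $d,T,M,\rho$.
\item\textbf{Trusted Server.} The minimax regret is $\rate(\rho M)$. This also holds for $(\epsilon,\delta)$-DP with polynomially small $\delta$, with $\epsilon$ in place of $\rho$. The case $M=1$ is ordinary private OCO with gradient feedback.
\end{itemize}
The algorithm rests on one observation: privacy noise is costly only in directions where the losses are curved. In these directions the same curvature penalizes every distant comparator, so the learner can afford to reduce both its step size and its noise there. This can happen only $\tilde O(d)$ times.

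\textbf{Remark.} The lower bounds concern protocols that access a loss during its own round, through values and gradients at announced points. This includes DP-FTRL and the methods of~\cite{RL24}. It excludes learners that read an entire loss function, query it at secret points, or query it again later. We do not treat pure DP, and we have not optimized the logarithmic factors.

\paragraph{Related Work}
\paragraph{OCO with DP guarantees.} The problem was introduced in~\cite{JKT12}. For linear losses, Agarwal and Singh~\cite{AS17} showed that privacy has an additive cost. For general losses, improvements over DP-FTRL have come from algorithms that see whole loss functions. Lazy algorithms~\cite{AKST23,AKLT24} reach regret $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3})$. Their privacy term is a weighted geometric mean of the two terms in~\eqref{eq:rate}, so our bound is never worse, up to logarithms. For constant privacy, we obtain regret $\tilde O(\sqrt T)$ for $d\le\sqrt T$, compared with $d\le T^{1/3}$.

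The closest work is that of Asi et al.~\cite{AFK26}, who obtain regret $\tilde O(d^2\sqrt T+d^5/\epsilon)$ in time $T^{O(d)}$. Their result holds under pure DP and without convexity. They ask for a polynomial-time algorithm with the optimal rate and polynomial dependence on $d$. We answer this question under approximate DP.

\paragraph{Techniques that we build on.} We use tree aggregation~\cite{DNPR10,CSS11}. Newton steps for Gaussian-smoothed losses come from bandit convex optimization~\cite{LG23,FHLM24}, as does restarting once the regret is negative~\cite{HL16,BLE17}. Earlier gains also pay for later private decisions in~\cite{AFK26}. Our lower bound hides the comparator behind a wall function, an idea from parallel optimization~\cite{BJLLS19}. Menart and Nikolov~\cite{MN25} use a norm penalty in a related way against privatized gradient oracles. For approximate DP we use a tracing argument in the style of~\cite{DSSUV15}.

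\section{Preliminaries}
\subsection{Online Convex Loss Minimization}
Let $\K\subset\reals^d$ be compact and convex. An oblivious adversary fixes a dataset of losses $f_{t,i}$, for rounds $t\in[T]$ and machines $i\in[M]$. The learner plays $x_t\in\K$ before it has any access to the losses of round $t$. With $f_t:=\frac1M\sum_if_{t,i}$, its regret is
\[
\Reg:=\E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\K}\sum_{t=1}^Tf_t(u).
\]
\textbf{Assumptions.} The diameter of $\K$ is at most $D$. Each loss is convex and $G$-Lipschitz on $\reals^d$, and comes with a fixed measurable choice of subgradients, written $\nabla f_{t,i}$.

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_P^2=x^\top Px$, and $\Pi_\K$ for projection. For a sequence $h$ and an index set $I$, let $h_I=\sum_{t\in I}h_t$. A dyadic interval has the form $\{i2^j+1,\dots,(i+1)2^j\}$. We denote by $\D_t$ the partition of $[t-1]$ into maximal dyadic intervals. The number $H:=\lceil\log_2T\rceil+2$ bounds the number of levels in every tree that we use.

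\subsection{Differential Privacy}
Two datasets are neighbours if they differ in one loss $f_{t,i}$. An output is $(\epsilon,\delta)$-DP if its laws on neighbours satisfy $\mathbb P(A)\le e^\epsilon\mathbb P'(A)+\delta$ for all events $A$. We mainly use the following notion, as in~\cite{RL24}.
\begin{definition}[\cite{BS16}]
Let $\mathbb D_\alpha(\mathbb P\|\mathbb P')=\frac1{\alpha-1}\log\E_{\mathbb P'}(d\mathbb P/d\mathbb P')^\alpha$. An output is \emph{$\rho$-private} if $\mathbb D_\alpha(\mathbb P\|\mathbb P')\le\alpha\rho^2/2$ for all neighbours and all $\alpha>1$.
\end{definition}
A $\rho$-private output is $(\rho^2/2+\rho\sqrt{2\log(1/\delta)},\delta)$-DP. On datasets that differ in $n$ losses, it satisfies $\mathbb D_\alpha\le\alpha n^2\rho^2/2$~\cite{BS16}.

\subsection{Federated Learning}
In round $t$ of a \emph{first-order protocol}, the server announces $x_t$ and then announces query points, possibly adaptively. Machine $i$ learns the value and subgradient of $f_{t,i}$ at these points. There is no other access to $f_{t,i}$. Memory and computation are unrestricted. We let $q$ bound the number of points announced in a round, including $x_t$.

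\textbf{(i) Untrusted Server.} The messages of each machine must be $\rho$-private, whatever strategy the server follows. Machines use independent randomness.

\textbf{(ii) Trusted Server.} The server may see all the answers. The sequence of announced points must be private.

\section{Our Algorithm Mechanisms}\label{sec:mech}
For the upper bounds, translate and rescale so that $0\in\K$ and $G=D=1$. Put
\[
F_t(y):=\tfrac12\big(f_t(y)+\operatorname{dist}(y,\K)\big).
\]
This function is convex and $1$-Lipschitz. Moreover $f_t(\Pi_\K y)\le2F_t(y)$, with equality on $\K$. In each round we choose one query $y_t$, play $x_t=\Pi_\K y_t$, and use $g_t:=\nabla F_t(y_t)$. It suffices to bound $\E\sum_t(F_t(y_t)-F_t(u))$ for a fixed $u$ with $\|u\|\le1$.

\subsection{Gaussian Releases}
A \emph{release} is a vector $\sum_tL_tg_t+\varsigma Y$, where $Y$ is a fresh standard Gaussian vector. We require that the linear maps $L_t$, the scale $\varsigma$, and all queries be determined by earlier releases and the server's coins. An algorithm has \emph{budget $\br$} if, in every execution and for every $t$,
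\[
\sum_{\text{releases}}\|L_t\|^2/\varsigma^2\le\br^2 .
\]
Sections~\ref{sec:untrust} and~\ref{sec:trust} turn a budget into a privacy guarantee.

For example, DP-FTRL releases $\tilde g_I=g_I+(\sqrt H/\br)Y_I$ for each dyadic $I$, and queries $y_t=-\eta\sum_{I\in\D_t}\tilde g_I$. It has budget $\br$. The noise in $y_t$ has expected norm at most $\eta H\sqrt d/\br$, so the usual analysis of gradient descent gives
\begin{equation}\label{eq:ftrl}
\E\sum_t\ip{g_t}{y_t-u}\le\frac1{2\eta}+\eta T\Big(\frac12+\frac{H\sqrt d}{\br}\Big)
=O\Big(\sqrt T+d^{1/4}\sqrt{HT/\br}\Big)
\end{equation}
for the best $\eta$.

\subsection{Gaussian Smoothing}\label{sec:smooth}
We perturb each query in order to measure curvature. Let $\phi$ be convex and Lipschitz, let $a>0$, and let $Z\sim\mathcal N(0,\Id)$. Put $\bar\phi(y)=\E\phi(y+aZ)$. At a point $p$, define
\begin{equation}\label{eq:smooth}
\begin{gathered}
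h=\nabla\phi(p+aZ),\qquad\bar h=\E h,\qquad S=\E[hZ^\top],\qquad j=a\tr S,\\
\psi(z)=\phi(p+z)-\bar\phi(p)-\ip{\bar h}{z}+j .
\end{gathered}
\end{equation}
The expected regret of the query against $p+z$ is then
\begin{equation}\label{eq:oneround}
\bar\phi(p)-\phi(p+z)=-\ip{\bar h}{z}+j-\psi(z).
\end{equation}
So $j$ is the cost of the perturbation, and $\psi(z)$ is a gain from curvature. The matrix $S$ certifies part of this gain.

\begin{lemma}\label{lem:smooth}
The matrix $S$ is symmetric and positive semidefinite. The function $\psi$ is convex and nonnegative, and $\E\psi(a'Z)\le j$ for $0\le a'\le a$. If $|\ip{\nabla\phi(y)}{z}|\le\lambda$ for all $y$, then for every $\ell>0$,
\[
\|Sz\|\le\lambda\qquad\text{and}\qquad\|Sz\|\le\sqrt\ell\,(\psi(z)+j)+2\lambda e^{-\ell/2}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:mech}.

\section{\alg\ for Differentially-Private FL}\label{sec:alg}
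Assume $T\ge d$, since DP-FTRL will suffice otherwise. Let $\ell=\lceil C_0\log(2T)\rceil$ for a sufficiently large absolute constant $C_0$. In particular, $\ell\ge300H$. Set
\begin{gather*}
\sigma=\sqrt\ell\Big(\frac1\br+\frac{\sqrt T}d\Big),\qquad R=\ell^{13}d\sigma,\qquad
\theta=\frac{\ell^2}R,\qquad\eta=8\theta,\\
a=\ell^3\eta\sigma,\qquad r=\frac1{\sqrt d},\qquad K=\ell^4d .
\end{gather*}
Let $N$ be the power of two in $[T/d,2T/d)$. We will use
\begin{equation}\label{eq:params}
d\sigma\ge\sqrt T\ge\sqrt d,\qquad N\le d\sigma^2,\qquad aR=8\ell^5\sigma,\qquad a=8\ell^{-8}/d .
\end{equation}

\paragraph{Algorithmic Approach}
The algorithm runs in \emph{epochs}, each consisting of at most $K$ \emph{phases}. An epoch maintains a growing convex quadratic $Q_k$, with Hessian $2P_k$, and a center $m_k$.

Phase $k$ (Algorithm~\ref{alg:phase}) runs private gradient descent around $m_k$, in the geometry of $P_k$. Without the noise, its displacement $p_t$ would be a sum of gradient descents, one restarted at each dyadic time scale.

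Between phases (Algorithm~\ref{alg:main}), the measured curvature is added to $Q_k$. For a round $t$ of phase $i$, and a set $J$ of phases of the current epoch, define the affine maps
\[
v_t(x)=P_i^{1/2}(x-m_i)-p_t,\qquad
A_J(x)=\frac1R\sum_{t\text{ in }J}g_t\ip{Z_t}{v_t(x)} .
\]
If $\max J=k$, let $\Gamma_J$ be the $d\times(d+1)$ matrix of $A_J$ in the coordinates of phase $k$:
\[
\Gamma_J\binom y1=P_k^{-1/2}A_J\big(m_k+P_k^{-1/2}y\big).
\]
A superscript $\circ$ selects the first $d$ columns. All variables $Y,\hat Y$ below are independent standard Gaussians. The matrices $W_J,\hat W_J$ have independent centered Gaussian entries with standard deviation $\hat\sigma:=\sigma\sqrt{d\ell}/R$.

\begin{algorithm}[t]
\caption{Phase$(m,P)$, with rounds numbered from $1$}\label{alg:phase}
\begin{algorithmic}
\STATE Set $p_1=0$
\FOR{$t=1,2,\dots$}
\STATE Draw $Z_t\sim\mathcal N(0,\Id)$ and query $y_t=m+P^{-1/2}(p_t+aZ_t)$. Let $h_t=P^{-1/2}g_t$
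\STATE \textbf{Time exit} if $t=N$ or the horizon is reached
\FOR{every dyadic $I$ with $\max I=t$}
\STATE Release $\tilde h_I=h_I+\sigma Y_I$ and $\tilde c_I=\sum_{n\in I}\ip{h_n}{Z_n}+\sigma\sqrt{d\ell}\,\hat Y_I$
\ENDFOR
\STATE Set $p_{t+1}=-\eta\sum_{I\in\D_{t+1}}\log_2(N/|I|)\,\tilde h_I$
\STATE \textbf{Curvature exit} if $\sum_{I\in\D_{t+1}}\tilde c_I>R$
\STATE \textbf{Movement exit} if $\|p_{t+1}\|>r$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One epoch of \alg\ (repeated until the horizon is reached)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialize:} $Q_1(x)=\|x\|^2$ and $m_1=0$
\FOR{$k=1,\dots,K$}
\STATE Run Phase$(m_k,P_k)$, and let $\tau$ be its length
\STATE Release $h_{[\tau]}+\sigma Y_k$, and set $\tilde g_k=P_k^{1/2}(h_{[\tau]}+\sigma Y_k)$
\FOR{every dyadic $J$ with $\max J=k$}
\STATE Release $\Gamma_J+W_J$ and $\Gamma_J+\hat W_J$
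\STATE Let $\Pi_J$ project onto the left singular vectors of $(\Gamma_J+W_J)^\circ$ with singular value $>1$
\ENDFOR
\STATE Set $Q_{k+1}(x)=Q_k(x)+\sum_{J:\max J=k}\big\|\Pi_J(\Gamma_J+\hat W_J)\binom{P_k^{1/2}(x-m_k)}{1}\big\|^2$
\STATE Set $m_{k+1}=\arg\min_x\ \theta\ip{\sum_{i\le k}\tilde g_i}{x}+\frac12Q_{k+1}(x)$
\STATE End the epoch if $Q_{k+1}(m_{k+1})>25$ or the horizon is reached
\ENDFOR
\end{algorithmic}
\end{algorithm}

There is one safeguard. If the server ever draws $\|Z_t\|>\sqrt{d\ell}$, it stops all releases and plays $0$ from then on.

\paragraph{Computational Complexity}
Each machine evaluates one subgradient per round. Apart from a projection onto $\K$, a round requires $O(\log T)$ matrix products and decompositions in dimension at most $d+1$. The memory is $O(d^2\log T)$ numbers.

\subsection{Gradient Error \& Sensitivity Analysis}
The lemmas below are proved in Appendix~\ref{app:alg}.

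\begin{lemma}\label{lem:budget}
\alg\ has budget $\br$.
\end{lemma}

The remaining lemmas concern the algorithm without its safeguard. Call an event \emph{likely} if it fails with probability at most $(2T)^{c_1}e^{-c_2\ell}$, where $c_1,c_2>0$ are absolute constants that do not depend on $C_0$. An intersection of $\operatorname{poly}(T)$ likely events is likely.

Within a phase, we apply~\eqref{eq:smooth} to $\phi_t(y)=F_t(m+P^{-1/2}y)$ at $p_t$. This defines $\bar h_t,S_t,j_t,\psi_t$. Split $p_t=w_t+\xi_t$, where $w_t$ collects the terms $h_I$ and $\xi_t$ collects the terms $\sigma Y_I$. Define also
\[
V_n(h):=\sum_{\text{dyadic }I\subseteq[N]}\|h_{I\cap[n]}\|^2 .
\]

\begin{lemma}\label{lem:phase}
Condition on the history before a phase, and let $\tau$ be its length. The following are likely, with sums over $t\le\tau$.
\begin{enumerate}
\item[(a)] $\sum j_t\le2aR$ and $\|\sum h_tZ_t^\top\|\le3R$. The sum $\sum\ip{h_t}{Z_t}$ is at least $-\ell^{-12}R$, and at least $R/2$ after a curvature exit.
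\item[(b)] $\max_{t\le N}\|\xi_t\|\le r/2$ and $\theta\|h_{[\tau]}\|\le H$. After a movement exit, $V_\tau(h)\ge1/(256\theta^2\ell^3d)$.
\end{enumerate}
\end{lemma}

The main difficulty is that the tree noise $\xi_t$ persists, so the gradients react to it. Bounding its cost round by round, as in~\eqref{eq:ftrl}, gives a term proportional to the length of the phase. The next lemma removes this dependence.

\begin{lemma}\label{lem:loop}
Conditionally on the history before a phase, it is likely that
\[
\sum_{t\le\tau}\big(\ip{h_t}{p_t}+2j_t\big)\le\ell^6\sigma-2\theta V_\tau(h).
\]
\end{lemma}

Finally, curvature gains pay for the growth of $Q_k$ at the comparator, and curvature exits are few.

\begin{lemma}\label{lem:metric}
Fix $\|u\|\le1$. It is likely that the following hold after every phase $k$ of every epoch.
\begin{enumerate}
\item[(a)] $\sqrt{Q_{k+1}(u)}\le\min\{2T,\ 2+2\theta\Psi/\ell\}$, where $\Psi$ is the sum of $\psi_t(v_t(u))+j_t$ over the epoch so far.
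\item[(b)] The epoch has had at most $6d\ell^2$ curvature exits.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:core}
For $T\ge d$, \alg\ satisfies $\Reg=O\big(GD\log^{12}(2T)\,(\sqrt T+d/\br)\big)$.
\end{theorem}
The full proof is in Appendix~\ref{app:regret}.
\begin{proof}[Proof Sketch]
Lemmas~\ref{lem:loop} and~\ref{lem:metric}(a) bound the regret of an epoch by $3/\theta$. If the epoch ends because its center has moved far, the learner has gained more than this from the movement. If it ends after $K$ phases, at least half of them had movement exits, and the terms $V_\tau(h)$ supply the same gain. So only the last epoch can have positive regret.
\end{proof}

\section{Untrusted Server}\label{sec:untrust}
Take $\br=\rho\sqrt M$. Machine $i$ forms its own gradient $g_{t,i}=\frac12(\nabla f_{t,i}(y_t)+\nabla\operatorname{dist}(y_t,\K))$. For each release it sends $\sum_tL_tg_{t,i}+\sqrt M\varsigma Y_i$, and the server averages these messages. The average has the required distribution. A machine refuses any request that would exceed the budget.

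\subsection{Privacy Guarantees}
\begin{theorem}\label{thm:privU}
In this implementation of an algorithm with budget $\rho\sqrt M$, the messages of each machine are $\rho$-private against every server strategy.
\end{theorem}
The proof is in Appendix~\ref{app:privacy}.

\subsection{Regret Guarantees}
\begin{theorem}\label{thm:untrust}
For all $d,T,M,\rho$, there is a $\rho$-private first-order protocol with an untrusted server and one query per round such that
\[
\Reg=O\big(GD\log^{12}(2T)\cdot\rate(\rho\sqrt M)\big).
\]
Conversely, let $\K$ be a ball of diameter $D$. For every $\rho$-private first-order protocol with an untrusted server, there is a dataset on which
\[
\Reg=\Omega\big(GD\cdot\rate(\rho\sqrt M)/\log(2MqT)\big).
\]
\end{theorem}
In this lower bound only, we assume that finitely many bits are communicated, with no restriction on their number. Our algorithms can be put in this form with arbitrarily small additional regret, by rounding their messages finely enough. The full proof is in Appendices~\ref{app:regret} and~\ref{app:lower}.
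\begin{proof}[Proof Sketch]
For the upper bound, use the better of DP-FTRL and \alg. For the lower bound, split time into $m$ blocks of $B\approx\sqrt d/\br$ rounds. Each block rewards a new random direction, but is too short for this direction to be learned privately. A penalty cancels the reward for all movement outside a cone around the sum of the directions. The learner does not find the cone as long as $m\lesssim d$, while the comparator gains $\Omega(B\sqrt m)$. Take $m\approx\min\{T/B,d\}$.
\end{proof}

\section{Trusted Server}\label{sec:trust}
Take $\br=\rho M$. The server now receives the gradients and performs the releases itself.

\subsection{Privacy Guarantees}
\begin{theorem}\label{thm:privT}
In this implementation of an algorithm with budget $\rho M$, the sequence of announced points is $\rho$-private.
\end{theorem}
The proof is in Appendix~\ref{app:privacy}.

\subsection{Regret Guarantees}
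\begin{theorem}\label{thm:trust}
With a trusted server, both bounds of Theorem~\ref{thm:untrust} hold with $\rate(\rho M)$ in place of $\rate(\rho\sqrt M)$. Moreover, let $\epsilon\le1$ and $\delta\le1/(100MqT^3)$. Then every $(\epsilon,\delta)$-DP first-order protocol on a ball has, on some dataset,
\[
\Reg=\Omega\big(GD\cdot\rate(\epsilon M)/\log^{3/2}(2MqT)\big).
\]
\end{theorem}
The proof is in Appendices~\ref{app:regret} and~\ref{app:lower}. For polynomially small $\delta$, choosing $\rho=\Theta(\epsilon/\sqrt{\log(1/\delta)})$ matches the last bound up to logarithms.

\textbf{Remark.} Our queries may lie outside $\K$. On the unit ball, for $1$-Lipschitz losses with $|f|\le1$, the value and subgradient at the played point are enough. Let $\pi(y)=\max\{1,\|y\|\}$ and
\[
\hat f(y):=\max_{x\in\K}\big\{\ip{\nabla f(x)}y+(f(x)-\ip{\nabla f(x)}x+2)\,\pi(y)-2\big\}.
\]
This is a maximum of convex $5$-Lipschitz functions, and it is attained at $x=y/\pi(y)$. Hence $\hat f(y)\ge f(y/\pi(y))$, with equality on $\K$. One may therefore use $\hat f/10$ in the definition of $F_t$, and play $y_t/\pi(y_t)$.

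\section{Conclusion}
We have characterized the regret of private first-order OCO in every parameter regime, for both trusted and untrusted servers. The price of privacy follows the DP-FTRL bound until it reaches $d/\br$, and then stays there up to logarithmic factors. It remains to find the exact logarithmic factors, and to decide whether memory nearly linear in $d$ suffices.

\appendix
\section{Additional Theorems and Lemmas}
For a standard Gaussian $Y\in\reals^n$, it is likely that $\|Y\|\le\sqrt{n\ell}$. For a $d\times(d+1)$ standard Gaussian matrix, it is likely that the operator norm is at most $\sqrt{d\ell}$. We use these two facts without further comment. We write $\E_t$ for expectation conditioned on the history before step $t$.

\begin{lemma}\label{lem:mart}
Let $n\le2T$, and let $X_1,\dots,X_n$ be adapted Euclidean vectors with $\E_t\exp(\|X_t\|^2/4b^2)\le2$. It is likely that all partial sums of $X_t-\E_tX_t$ have norm at most $b\ell\sqrt n$. The hypothesis holds if $\|X_t\|\le b$, or if $\|X_t\|\le b\|Y\|/\sqrt{n_0}$ for a conditionally standard Gaussian $Y\in\reals^{n_0}$.
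\end{lemma}
\begin{proof}
Replace $X_t$ by zero when $\|X_t\|>b\sqrt\ell$. This has conditional probability at most $2e^{-\ell/4}$, and changes the conditional mean by at most $3be^{-\ell/8}$. By~\cite{Pin94}, a Hilbert-space martingale with $n$ increments of norm at most $c$ ever exceeds norm $x$ with probability at most $2e^{-x^2/(2nc^2)}$. Apply this with $c=2b\sqrt\ell$ and $x=b\ell\sqrt n/2$. The last sentence of the lemma follows from Jensen's inequality and $\E e^{Y_1^2/4}=\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:borell}
Let $X$ be a centered Gaussian vector, and let $\Phi\ge0$ be convex with $\E\Phi(X)\le c$. Then $\Pr\{\Phi(X/\lambda)>8c\}\le3^{-\lambda/2}$ for all $\lambda\ge1$.
\end{lemma}
\begin{proof}
The symmetric convex set $C=\{x:\Phi(x)+\Phi(-x)\le8c\}$ has probability $p\ge3/4$, by Markov's inequality. Borell's lemma~\cite{Bor74} states that $\Pr\{X\notin\lambda C\}\le p\,((1-p)/p)^{(\lambda+1)/2}$.
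\end{proof}

\begin{theorem}[Concurrent composition~\cite{Lyu22}]\label{thm:lyu}
Fix $\alpha>1$ and two inputs for each of $M$ independent interactive mechanisms with finite communication. Suppose that, against every analyst, the two transcripts of mechanism $i$ have $\mathbb D_\alpha\le\epsilon_i$. Then, against every analyst that interleaves its interactions with all of them, the two joint transcripts have $\mathbb D_\alpha\le\sum_i\epsilon_i$.
\end{theorem}

\section{Proofs of Section~\ref{sec:mech}}\label{app:mech}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We have $\bar h=\nabla\bar\phi(p)$. Differentiating the Gaussian density gives $S=a\nabla^2\bar\phi(p)$, which is symmetric and positive semidefinite. Let
\[
e(z):=\phi(p+z)-\phi(p+aZ)-\ip h{z-aZ}\ge0 .
\]
Then $\psi(z)=\E e(z)\ge0$. By its definition, $\psi$ is convex and $\E\psi(aZ)=j$. Jensen's inequality gives $\E\psi(a'Z)\le j$ for $a'\le a$, and in particular $\psi(0)\le j$.

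Fix a unit vector $n$, and put $\zeta=\ip Zn$. By symmetry of $S$, we have $\ip n{Sz}=\E[\zeta\ip hz]\le\lambda$. Next, $e(0)-e(z)=\ip hz-(\phi(p+z)-\phi(p))$. This differs from $\ip hz$ by a constant, and has absolute value at most $2\lambda$. Therefore
\[
\ip n{Sz}=\E\big[\zeta\,(e(0)-e(z))\big]\le\sqrt\ell\,(\psi(0)+\psi(z))+2\lambda\,\E\big[|\zeta|\mathbf 1_{|\zeta|>\sqrt\ell}\big].
\]
The last expectation is at most $e^{-\ell/2}$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}\label{app:alg}
We begin with facts that hold in every execution. Within an epoch, $Q_k$ and $P_k$ are nondecreasing, and $P_k\succeq\Id$. Thus $\|h_t\|\le1$. Each $Q_k$ is the squared norm of an affine map, so
\begin{equation}\label{eq:triangle}
\|x-x'\|_{P_k}\le\sqrt{Q_k(x)}+\sqrt{Q_k(x')} .
\end{equation}
Every phase that is run has $\|m_k\|^2\le Q_k(m_k)\le25$, and every round has $\|p_t\|\le r\le1$. So for $\|x\|\le1$ and $t$ in phase $k$,
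\begin{equation}\label{eq:v}
\|v_t(x)\|\le\sqrt{Q_k(x)}+6,\qquad\|P_k^{-1/2}v_t(x)\|\le7 .
\end{equation}
By the second bound, Lemma~\ref{lem:smooth} applies to $z=v_t(x)$ with $\lambda=7$.

\subsection{Proof of Lemma~\ref{lem:budget}}
Fix a round $t$ of phase $i$. By the safeguard, $\|Z_t\|^2\le d\ell$ whenever $g_t$ is used. The releases of Algorithm~\ref{alg:phase} contribute at most $2H/\sigma^2$, and the phase sum contributes at most $1/\sigma^2$.

If $i\in J$ and $\max J=k$, the contribution of $g_t$ to $\Gamma_J$ is
\[
\frac1R\,P_k^{-1/2}g_t\,\Big(Z_t^\top P_i^{1/2}P_k^{-1/2},\ \ip{Z_t}{v_t(m_k)}\Big).
\]
Since $Q_i(m_k)\le Q_k(m_k)\le25$, inequality~\eqref{eq:triangle} gives $\|v_t(m_k)\|\le11$. The row vector thus has squared norm at most $122d\ell$. Each of the at most $2H$ matrix releases therefore contributes at most $122/\sigma^2$. The total is at most $247H/\sigma^2\le\ell/\sigma^2\le\br^2$. \qed

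\subsection{Proof of Lemma~\ref{lem:phase}}
We draw all the tree noise of the phase in advance, so that $\xi_t$ is defined for all $t\le N$.

(a) Apply Lemma~\ref{lem:mart} with $b=\sqrt d$ to $\ip{h_t}{Z_t}$, and to $h_tZ_t^\top$ in the Frobenius norm. Their partial sums deviate from those of $\tr S_t$ and $S_t$ by at most $\ell\sqrt{dN}\le\ell^{-12}R$. The noise in every curvature test is likely at most $\sigma\ell^{3/2}\sqrt d\le R/2$. Together with $\tr S_t\ge0$, this proves both lower bounds.

There was no exit after round $\tau-1$, and $\tr S_\tau\le\sqrt d$. Hence
\[
\sum_{t\le\tau}\tr S_t\le\tfrac32R+\ell^{-12}R+\sqrt d\le2R .
\]
This gives $\sum j_t\le2aR$. Since $S_t\succeq0$, it also gives $\|\sum h_tZ_t^\top\|\le3R$.

(b) The vector $\xi_t$ is an isotropic Gaussian with standard deviation at most $\eta\sigma\ell^{3/2}=a\ell^{-3/2}$. So it is likely that $\|\xi_t\|\le a\sqrt d/\ell\le r/2$ for all $t$. Then $\|w_t\|\le3r/2$ for $t\le\tau$.

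For $I=\{n,\dots,n'\}\in\D_\tau$ we have $w_{n'+1}-w_n=-\eta\log_2(N/|I|)h_I$, so $\|h_I\|\le3r/\eta$. It follows that $\theta\|h_{[\tau]}\|\le3H/8+\theta\le H$.

After a movement exit, Cauchy--Schwarz gives $r/2\le\|w_{\tau+1}\|\le\eta\ell^{3/2}\sqrt{V_\tau(h)}$. This is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:loop}}
The adversary is oblivious, so the functions $\phi_t$ are fixed once we condition on the history. Consider a second, independent run of the phase on these functions, and mark its variables with primes. We prove that the following implication is likely:
\begin{equation}\label{eq:implication}
\tau\le\tau'\quad\Longrightarrow\quad\text{the first run satisfies the lemma.}
\end{equation}
This suffices. If both runs violate the lemma, then~\eqref{eq:implication} or its mirror image fails. So the square of the failure probability of one run is at most twice that of~\eqref{eq:implication}.

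\textbf{First Part: one round.} Fix $t\le\min\{\tau,\tau'\}$ and drop the index. Put $\Delta=\bar h-\bar h'$ and $\beta=\ip\Delta{p-p'}$. For every $z$, nonnegativity of $\psi$ and the definition of $\psi'$ give
\[
\bar\phi(p)+\ip{\bar h}{p'-p+z}-j\ \le\ \phi(p'+z)\ =\ \bar\phi(p')+\ip{\bar h'}z+\psi'(z)-j' .
\]
By convexity, $\bar\phi(p')-\bar\phi(p)\le\ip{\bar h'}{p'-p}$. Therefore $\ip\Delta z\le\beta+\psi'(z)+j$. Take $z=3\xi$, and then exchange the two runs:
\[
3\ip\Delta\xi\le\beta+e_1,\qquad-3\ip\Delta{\xi'}\le\beta+e_2,
\]
where $e_1=\psi'(3\xi)+j$ and $e_2=\psi(3\xi')+j'$. Since $\beta=\ip\Delta{w-w'}+\ip\Delta{\xi-\xi'}$, these inequalities imply $\beta\le3\ip\Delta{w-w'}+e_1+e_2$. Substituting this into the first one yields
\begin{equation}\label{eq:pointwise}
\ip\Delta{\xi-w+w'}\le e_1+e_2 .
\end{equation}

\textbf{Second Part: summing over rounds.} Condition on the second run. The function $\Phi(z_1,\dots,z_N)=\sum_{t\le\tau'}\psi'_t(z_t)$ is then fixed, convex and nonnegative. The process $(\xi_t)$ is still a centered Gaussian. By Lemma~\ref{lem:smooth}, $\E\Phi(\ell^{3/2}\xi)\le\sum_{t\le\tau'}j'_t$. Lemma~\ref{lem:borell} with $\lambda=\ell^{3/2}/3$ shows that $\Phi(3\xi)\le8\sum_{t\le\tau'}j'_t$ is likely. The same holds with the runs exchanged.

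From now on, assume $\tau\le\tau'$ and the conclusions of Lemma~\ref{lem:phase} for both runs. All sums are over $t\le\tau$. The right side of~\eqref{eq:pointwise} sums to at most $36aR$.

The vector $\xi_t-w_t+w'_t$ is predictable, and has norm at most $4r$ under these assumptions. Apply Lemma~\ref{lem:mart} to $\ip{h_t-h'_t}{\xi_t-w_t+w'_t}$, set to zero when this norm bound fails or $t>\min\{\tau,\tau'\}$. Since $r\sqrt N\le\sigma$, it is likely that
\begin{equation}\label{eq:L1}
\sum\ip{h_t-h'_t}{\xi_t-w_t+w'_t}\le36aR+8\ell\sigma .
\end{equation}

\textbf{Third Part: the remaining terms.} For $n\in I\in\D_t$, exactly $\log_2(N/|I|)$ dyadic subintervals of $[N]$ contain both $n$ and $t$. Expanding the squares in $V_\tau$ therefore gives
\begin{equation}\label{eq:L2}
\begin{aligned}
\sum\ip{h_t}{w_t}&\le-\tfrac\eta2V_\tau(h)+\tfrac12\eta HN,\\
\sum\ip{h_t-h'_t}{w_t-w'_t}&\le-\tfrac\eta2V_\tau(h-h')+2\eta HN .
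\end{aligned}
\end{equation}
An interval $I$ belongs to $\D_t$ exactly when it is a left child and $t$ lies in its right sibling. So, given the second run, $\sum_{t\le n}\ip{h'_t}{\xi_t}$ is a centered Gaussian with variance at most $\eta^2\sigma^2\ell^2V_n(h')$. Taking a union bound over $n\le\tau'$, it is likely that
\begin{equation}\label{eq:L3}
\sum\ip{h'_t}{\xi_t}\le\eta\sigma\ell^{3/2}\sqrt{V_\tau(h')}\le\tfrac\eta4V_\tau(h)+\tfrac\eta4V_\tau(h-h')+2\eta\sigma^2\ell^3 .
\end{equation}
The second step uses the triangle inequality for $\sqrt{V_\tau}$.

The four left sides in~\eqref{eq:L1}--\eqref{eq:L3} add up to $\sum\ip{h_t}{p_t}$. Consequently,
\[
\sum\big(\ip{h_t}{p_t}+2j_t\big)\le-\tfrac\eta4V_\tau(h)+40aR+8\ell\sigma+\tfrac52\eta HN+2\eta\sigma^2\ell^3 .
\]
By~\eqref{eq:params}, $aR=8\ell^5\sigma$, and both $\eta N$ and $\eta\sigma^2$ are at most $8\ell^{-11}\sigma$. The last four terms thus total at most $\ell^6\sigma$. This proves~\eqref{eq:implication}. \qed

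\subsection{Proof of Lemma~\ref{lem:metric}}
It is likely that all the matrices $W_J,\hat W_J$ have norm at most $\hat\sigma\sqrt{d\ell}\le1/4$. Let $\max J=k$ and $X_J=\Pi_J(\Gamma_J+\hat W_J)^\circ$. The update of $Q_k$ gives
\begin{equation}\label{eq:Pgrowth}
P_{k+1}\succeq P_k^{1/2}(\Id+X_J^\top X_J)P_k^{1/2}.
\end{equation}
By the choice of $\Pi_J$, the matrix $X_J$ has $\rk\Pi_J$ singular values that are at least $1/2$. Since $\log(5/4)>1/5$,
\begin{equation}\label{eq:rank}
\rk\Pi_J\le5(\log\det P_{k+1}-\log\det P_k).
\end{equation}

\textbf{Part (a).} Let $U$ consist of $u$, the origin, and the $d$ standard basis vectors. For each $x\in U$, each integer $1\le b\le9T$ and each interval of rounds, apply Lemma~\ref{lem:mart} to
\[
\mathbf 1\{\|v_t(x)\|\le b\}\,g_t\ip{Z_t}{v_t(x)} .
\]
Also, $\hat W_J$ is independent of $\Pi_J$ and of $z=\binom{P_k^{1/2}(x-m_k)}{1}$. So it is likely that $\|\Pi_J\hat W_Jz\|\le\hat\sigma\|z\|\sqrt{\ell\rk\Pi_J}$ for all $J$ and all $x\in U$. Assume all these events.

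We show by induction on $k$ that $\sqrt{Q_k(x)}\le2T$ on $U$. This holds for $k=1$. Given it for $k$, inequality~\eqref{eq:triangle} bounds the diagonal entries of $P_k$ by $16T^2$. Hadamard's inequality then gives
\begin{equation}\label{eq:logdet}
\log\det P_k\le d\ell .
\end{equation}
At most $H$ dyadic intervals end at any phase. Using~\eqref{eq:rank} for the earlier phases and $\rk\Pi_J\le d$ for phase $k$, we get $\sum_{J\subseteq[k]}\rk\Pi_J\le6d\ell^2$.

Fix $x\in U$, and let $\nu=\sqrt{Q_{k+1}(x)}$ and $b=\lceil\sqrt{Q_k(x)}\rceil+6$. Then $b\le\min\{9T,\nu+7\}$. By~\eqref{eq:triangle} and~\eqref{eq:v}, $b$ bounds all the norms $\|v_t(x)\|$ and $\|z\|$ of the epoch so far. By construction,
\[
\nu^2=\|x\|^2+\sum_{J\subseteq[k]}\big\|\Pi_JP_{\max J}^{-1/2}A_J(x)+\Pi_J\hat W_Jz_J\big\|^2,
\]
where $z_J$ is the vector $z$ of phase $\max J$.

For $t$ in phase $i$ we have $\E_t[g_t\ip{Z_t}{v_t(x)}]=P_i^{1/2}S_tv_t(x)$. Hence, if $J$ has $n_J$ rounds,
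\[
\|P_{\max J}^{-1/2}A_J(x)\|\le\frac1R\sum_{t\text{ in }J}\|S_tv_t(x)\|+\frac{b\ell\sqrt{n_J}}R .
\]
Let $\Sigma=\sum_t\|S_tv_t(x)\|$ over the epoch so far. Each round lies in at most $\ell$ of the intervals $J$. The triangle inequality in $\ell_2$ gives
\[
\nu\le1+\frac{\sqrt\ell}R\Sigma+\frac{b\ell^{3/2}\sqrt T}R+\hat\sigma b\sqrt{6d\ell^3}
\le1+\frac{\sqrt\ell}R\Sigma+\frac{\nu+7}\ell .
\]
Thus $\nu\le3/2+2\sqrt\ell\,\Sigma/R$.

The first bound of Lemma~\ref{lem:smooth} gives $\Sigma\le7T$, so $\nu\le2T$. This completes the induction. For $x=u$, the second bound gives $\Sigma\le\sqrt\ell\,\Psi+14Te^{-\ell/2}$. Therefore $\nu\le2+2\ell\Psi/R=2+2\theta\Psi/\ell$.

\textbf{Part (b).} Let $B_J$ be the linear part of $A_J$. For $\max J=k$ we have $\Gamma_J^\circ=P_k^{-1/2}B_JP_k^{-1/2}$. Put $C=P_k^{1/2}P_{k+1}^{-1/2}$. By~\eqref{eq:Pgrowth}, both $C$ and $X_JC$ have norm at most $1$. Write
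\[
\Gamma_J^\circ=X_J-\Pi_J\hat W_J^\circ+(\Id-\Pi_J)(\Gamma_J+W_J)^\circ-(\Id-\Pi_J)W_J^\circ .
\]
The third term has norm at most $1$, so $\|C^\top\Gamma_J^\circ C\|\le3$. By monotonicity, $\|P_i^{-1/2}B_JP_i^{-1/2}\|\le3$ for every $i>\max J$. Lemma~\ref{lem:phase}(a) gives the same bound for $J=\{i\}$. Splitting $[i]$ into $\D_i$ and $\{i\}$, we obtain
\[
\|P_i^{-1/2}B_{[i]}P_i^{-1/2}\|\le3H+3\le\ell .
\]
Now sum by parts:
\begin{align*}
\sum_{i\le k}\tr(P_i^{-1}B_{\{i\}})
&=\tr(P_k^{-1}B_{[k]})+\sum_{i<k}\tr\big((P_i^{-1}-P_{i+1}^{-1})B_{[i]}\big)\\
&\le\ell d+\ell\sum_{i<k}\tr\big(\Id-P_i^{1/2}P_{i+1}^{-1}P_i^{1/2}\big)
\le\ell d+\ell\log\det P_k\le2d\ell^2 .
\end{align*}
We used $1-y\le-\log y$ and~\eqref{eq:logdet}. The term $\tr(P_i^{-1}B_{\{i\}})$ equals $\frac1R\sum\ip{h_t}{Z_t}$ over phase $i$. By Lemma~\ref{lem:phase}(a), it is at least $1/2$ after a curvature exit, and at least $-\ell^{-12}$ otherwise. So there are at most $4d\ell^2+2K\ell^{-12}\le6d\ell^2$ curvature exits. \qed

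\section{Proof of Privacy}\label{app:privacy}
\begin{proof}[Proof of Theorems~\ref{thm:privU} and~\ref{thm:privT}]
This is adaptive composition with a pathwise budget, as in~\cite{FZ21}. Change $f_{t,i}$, and condition on the server's coins. Given the earlier releases, the queries are the same on both datasets. So only $g_{t,i}$ changes, and it changes by at most $1$.

Let $\mu_n$ be the resulting shift in the mean of the $n$th message of machine $i$ (untrusted case) or the $n$th release (trusted case), divided by its noise scale. Then $\mu_n\le\|L_t\|/(\sqrt M\varsigma)$ in the first case, and $\mu_n\le\|L_t\|/(M\varsigma)$ in the second. In both cases $\sum_n\mu_n^2\le\rho^2$.

Let $\Lambda_n$ be the conditional likelihood ratio of step $n$. Under $\mathbb P'$, the conditional mean of $\Lambda_n^\alpha$ is $e^{\alpha(\alpha-1)\mu_n^2/2}$. Hence $\prod_n\Lambda_n^\alpha e^{-\alpha(\alpha-1)\mu_n^2/2}$ has mean $1$. It follows that $\E_{\mathbb P'}\prod_n\Lambda_n^\alpha\le e^{\alpha(\alpha-1)\rho^2/2}$. The announced points are obtained by post-processing.
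\end{proof}

\section{Proof of the Regret Bounds}\label{app:regret}
\subsection{Proof of Theorem~\ref{thm:core}}
The safeguard is triggered with probability at most $1/T$, which adds at most $1$ to the regret. We may therefore ignore it. By~\eqref{eq:oneround}, $\E\sum_t(F_t(y_t)-F_t(u))=\E X$, where
\[
X:=\sum_{t=1}^T\big(-\ip{h_t}{v_t(u)}+j_t-\psi_t(v_t(u))\big).
\]
By~\eqref{eq:v} and $j_t\le a\sqrt d\le1$, we always have $X\le8T$. It thus suffices to show that $X\le3/\theta$ is likely, because $1/\theta=\ell^{11.5}(\sqrt T+d/\br)$.

Assume the conclusions of Lemmas~\ref{lem:phase}--\ref{lem:metric} throughout. Consider an epoch with $k$ phases, and let $X_{\rm ep}$ be its part of $X$. Let $g_{(i)}$ be the sum of the gradients $g_t$ of phase $i$, and let $V^{(i)}$ be its value of $V_\tau(h)$. Put $\nu=\sqrt{Q_{k+1}(u)}$. In phase $i$ we have $-\ip{h_t}{v_t(u)}=\ip{h_t}{p_t}+\ip{g_t}{m_i-u}$. Since $K\ell^6\sigma=1/(\ell\theta)$, Lemma~\ref{lem:loop} gives
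\begin{equation}\label{eq:epoch}
X_{\rm ep}\le\underbrace{\sum_{i\le k}\ip{\tilde g_i}{m_i-u}}_{\rm(A)}
+\underbrace{\sum_{i\le k}\ip{g_{(i)}-\tilde g_i}{m_i-u}}_{\rm(B)}
+\frac1{\ell\theta}-2\theta\sum_{i\le k}V^{(i)}-\Psi .
\end{equation}

\textbf{Bounding (A).} Write $\tilde g=\sum_{i\le k}\tilde g_i$. For $\lambda\in[0,1]$, let $Q^\lambda=(1-\lambda)Q_k+\lambda Q_{k+1}$. Let $m^\lambda$ minimize $\theta\ip{\tilde g}x+\frac12Q^\lambda(x)$, and put $\omega=\sqrt{Q^\lambda(m^\lambda)}$.

Adding $\theta\ip{\tilde g_i}\cdot$ to the objective that defines $m_i$ changes its minimum by exactly $\theta\ip{\tilde g_i}{m_i}-\frac{\theta^2}2\|\tilde g_i\|^2_{P_i^{-1}}$. Increasing the regularizer cannot decrease the minimum. Summing over $i$,
\[
\theta\cdot{\rm(A)}\le\theta\ip{\tilde g}{m^\lambda-u}+\frac{\omega^2}2+\frac{\theta^2}2\sum_{i\le k}\|\tilde g_i\|^2_{P_i^{-1}} .
\]
Write $Q^\lambda=\|\mathcal L(\cdot)\|^2$ with $\mathcal L$ affine. Optimality of $m^\lambda$ gives
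\[
\theta\ip{\tilde g}{m^\lambda-u}=\ip{\mathcal L(m^\lambda)}{\mathcal L(u)-\mathcal L(m^\lambda)}\le\omega\nu-\omega^2 .
\]
It is likely that $\frac12\|\tilde g_i\|^2_{P_i^{-1}}\le V^{(i)}+\sigma^2d\ell$ for all $i$. Since $K\theta\sigma^2d\ell\le1/(\ell\theta)$,
\[
{\rm(A)}\le\frac1\theta\Big(\omega\nu-\frac{\omega^2}2+\frac1\ell\Big)+\theta\sum_{i\le k}V^{(i)} .
\]

We now choose $\lambda$. At $\lambda=0$ we have $m^0=m_k-\theta P_k^{-1}\tilde g_k$. By Lemma~\ref{lem:phase}(b), the corresponding $\omega$ is at most $5+H+\theta\sigma\sqrt{d\ell}\le\ell/4$. If $Q_{k+1}(m_{k+1})>25$, continuity lets us choose $\lambda$ with $5\le\omega\le\ell/4$. Otherwise we take $\lambda=0$.

\textbf{Bounding (B).} We have ${\rm(B)}=\sigma\sum_i\ip{Y_i}{P_i^{1/2}(u-m_i)}$. Each vector $P_i^{1/2}(u-m_i)$ is determined before $Y_i$, and has norm at most $\nu+5\le7T$. As in the proof of Lemma~\ref{lem:metric}, apply Lemma~\ref{lem:mart} for every integer bound on these norms and every interval of phases. It is likely that, in every epoch,
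\[
{\rm(B)}\le\sigma(\nu+6)\ell\sqrt K\le\frac{\nu+6}{\ell\theta} .
\]

\textbf{Combining the bounds.} Insert (A) and (B) into~\eqref{eq:epoch}, and use $\nu\le2+2\theta\Psi/\ell$. The coefficient of $\Psi\ge0$ becomes $\frac2\ell(\omega+\frac1\ell)-1$, which is negative. Hence
\[
X_{\rm ep}\le\frac1\theta\Big(2\omega-\frac{\omega^2}2+1\Big)-\theta\sum_{i\le k}V^{(i)} .
\]
The bracket is at most $3$, so every epoch has $X_{\rm ep}\le3/\theta$. An epoch other than the last ends in one of two ways.
\begin{itemize}
\item It has $Q_{k+1}(m_{k+1})>25$. Then $\omega\ge5$, the bracket is negative, and $X_{\rm ep}\le0$.
\item It has $K$ phases. At most $6d\ell^2$ have curvature exits, and at most $T/N\le d$ have time exits. So at least $K/2$ have movement exits. Lemma~\ref{lem:phase}(b) gives $\theta\sum_iV^{(i)}\ge\ell/(512\theta)\ge3/\theta$, and again $X_{\rm ep}\le0$.
\end{itemize}
Therefore $X\le3/\theta$. \qed

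\subsection{Upper Bounds of Theorems~\ref{thm:untrust} and~\ref{thm:trust}}
Regret never exceeds $GDT$. For $T\ge d$, use the better of~\eqref{eq:ftrl} and Theorem~\ref{thm:core}. For $T<d$, the bound~\eqref{eq:ftrl} suffices, since $2d^{1/4}\sqrt{T/\br}\le\sqrt T+\sqrt{dT}/\br\le\sqrt T+d/\br$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}
The notation of this appendix is independent of Section~\ref{sec:alg}. By scaling, we may let $\K$ be the unit ball and $G=2$. Let $\Lambda=C\log(2MqT)$. The absolute constants $C,C_1$ are large, and $c>0$ is small. We treat the three claims together by setting
\[
\br=\rho\sqrt M\ \text{ (untrusted)},\qquad\br=\rho M\ \text{ (trusted)},\qquad\br=\epsilon M\sqrt\Lambda\ \text{ (approximate DP)}.
\]
It suffices to prove $\Reg=\Omega(\rate(\br)/\Lambda)$ on average over a random dataset.

In the first two cases, changing all the losses of $B$ rounds changes the law of the announced points by
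\begin{equation}\label{eq:group}
\mathbb D_2\le B^2\br^2 .
\end{equation}
For a trusted server this is group privacy. For an untrusted one, apply group privacy to each machine, and then Theorem~\ref{thm:lyu}. Under approximate DP, changing $n\le1/\epsilon$ losses gives $\mathbb P(A)\le e^{n\epsilon}\mathbb P'(A)+3n\delta$.

\subsection{Linear Losses}
Let all machines have the loss $\pm x^{(1)}$, where $x^{(1)}$ is the first coordinate. With an independent random sign in each round, the regret is $\Omega(\sqrt T)$.

Alternatively, use one random sign for the first $B=\min\{T,\lfloor1/(2\br)\rfloor\}$ rounds, and zero losses afterwards. By the bounds above and Pinsker's inequality, the two laws of the plays are within total variation distance $0.7$. The regret is therefore at least $0.3B$.

These two bounds prove the claim when $d<C_1\Lambda$, and also when $c\sqrt d/\br<1$. We now assume that neither case holds.

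\subsection{The Hard Instance}
Set
\[
B=\min\{T,\lfloor c\sqrt d/\br\rfloor\},\qquad
m=\min\{\lfloor T/B\rfloor,\lfloor d/(256\Lambda)\rfloor\},\qquad\kappa=\frac1{4\sqrt m}.
\]
There are $m$ blocks of $B$ rounds, followed by zero losses. For $k=1,\dots,m$, let $E_k$ be the orthogonal complement of $u_1,\dots,u_{k-1}$, and draw $u_k$ uniformly from its unit sphere. Let $\Pi_k$ project onto $E_k$, and put $u=m^{-1/2}\sum_ku_k$. In block $k$ the losses are
\[
f_{t,i}(x)=W_k(x)-\ip{z_{t,i}}x,\qquad
W_k(x)=\max_{\substack{y\in E_k,\ \|y\|\le1\\ \ip yu\le\kappa}}\Big\{\ip yx-\frac\kappa2\|y\|^2\Big\}.
\]
Here $z_{t,i}$ is a unit vector in $E_k$, so the losses are convex, $2$-Lipschitz and differentiable.

For $\rho$-privacy we take $z_{t,i}=u_k$. For approximate DP, let $\mathcal N_k=\mathcal N(0,\Pi_k/\dim E_k)$, and generate $u_k=\mu/\|\mu\|$ with $\mu\sim\mathcal N_k$. Split the $BM$ losses of the block into $J=\lceil BM/\lfloor1/\epsilon\rfloor\rceil$ groups, each of size at most $1/\epsilon$. Group $j$ uses $z_{t,i}=(\mu+n_j)/\|\mu+n_j\|$, with independent $n_j\sim\mathcal N_k$.

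In both cases, symmetry gives $\E[z_{t,i}\mid u_1,\dots,u_m]=\gamma_ku_k$. We have $\gamma_k\ge1/2$, since in the second case $\gamma_k\to1/\sqrt2$ as $\dim E_k\to\infty$. Also $W_k(u)\le\kappa$. So the expected loss of $u$ is at most $-\kappa$ in each round of each block.

Define the \emph{ideal} losses by dropping the constraint $\ip yu\le\kappa$ from $W_k$. An ideal loss is everywhere at least
\[
\|\Pi_kx\|-\kappa/2-\ip{z_{t,i}}x\ \ge\ -\kappa/2 .
\]
Let $\hat x=\Pi_kx/\|\Pi_kx\|$, with $\hat x=0$ if $\Pi_kx=0$. The ideal maximizer is $\lambda\hat x$ for some $\lambda\in[0,1]$. Call $x$ \emph{exposing} if $\ip{\hat x}u>\kappa$. At every other point, the real and ideal losses have the same value and gradient. So the real and ideal executions, run with the same coins, coincide until an exposing point is announced.

\subsection{The Learner Does Not Find the Cone}
Consider the ideal execution. Fix one of the at most $q$ announcements in one round of block $k$, and call it $x$ (with $x=0$ if it is not made). If $x$ is exposing, then
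\[
\Big\langle\hat x,\sum_{i>k}u_i\Big\rangle\ge\frac18\qquad\text{or}\qquad\ip{\hat x}{u_k}\ge\frac18 .
\]
We use the cap bound: a uniform unit vector in $\reals^n$ has inner product at least $s$ with a fixed unit vector with probability at most $e^{-ns^2/2}$. All the spaces below have dimension at least $d/2$.

\textbf{Future directions.} Given $u_1,\dots,u_k$, the vector $\sum_{i>k}u_i$ is independent of $x$. It is uniform on a sphere of radius at most $\sqrt m$ in their orthogonal complement. So the first event has probability at most $e^{-d/(256m)}\le e^{-\Lambda}$.

\textbf{The current direction, under $\rho$-privacy.} If the losses of block $k$ were zero, $x$ would be independent of $u_k$ given $u_1,\dots,u_{k-1}$. The second event would then have probability at most $e^{-d/256}$. Cauchy--Schwarz gives $\mathbb P(A)\le\sqrt{e^{\mathbb D_2}\mathbb P'(A)}$, and~\eqref{eq:group} gives $\mathbb D_2\le c^2d$. So the actual probability is at most $e^{-d/1024}\le e^{-\Lambda}$.

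\textbf{The current direction, under approximate DP.} Condition on the earlier blocks, and put $s=2\sqrt{\Lambda/d}$. If group $j$ were replaced by zero losses, $x$ would be independent of $n_j$. Hence
\[
\Pr\{\ip{\hat x}{n_j}>s\}\le3e^{-\Lambda}+3\delta\cdot(\text{size of group }j).
\]
The Gaussian vector $\mu-\sum_jn_j$ is uncorrelated with every $\mu+n_j$, and is therefore independent of $x$. So $\ip{\hat x}{\mu-\sum_jn_j}\le s\sqrt{J+1}$, except with probability $e^{-\Lambda}$. Also $\|\mu\|\ge1/2$, except with probability $e^{-\Lambda}$. Outside all these events, using $J\le1+2BM\epsilon$,
\[
\ip{\hat x}{u_k}\le2s\big(J+\sqrt{J+1}\big)\le6sJ\le12\sqrt{\Lambda/d}+24c<\tfrac18 .
\]

\textbf{Conclusion.} Since $J\le MT$, in every case $x$ is exposing with probability at most $6MTe^{-\Lambda}+3MT\delta$, where $\delta=0$ for $\rho$-privacy. There are at most $qT$ announcements. So with probability at least $1-1/(16T)$, none is exposing.

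On this event the learner's total loss is at least $-mB\kappa/2$. It is always at least $-T$, because $W_k\ge0$. The expected regret is therefore at least
\[
\frac{mB\kappa}2-\frac1{16}\ \ge\ \frac{B\sqrt m}{16}
\ =\ \Omega\Big(\min\Big\{T,\ d^{1/4}\sqrt{T/\br},\ \frac d{\br\sqrt\Lambda}\Big\}\Big).
\]
Together with the $\Omega(\sqrt T)$ bound, this proves the lower bounds of Theorems~\ref{thm:untrust} and~\ref{thm:trust}. \qed

\end{document}
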